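# Implementations of Cooperative Games on Networks of Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal-form game implements a cooperative game when, however the players are partitioned, each coalition's equilibrium payoff equals its value. This paper asks what can be implemented when a directed network specifies who may affect whose payoff. For finite games under mixed Nash equilibrium, three conditions are necessary: a coalition is worth the sum of its connected parts, externalities come only from upstream, and a connected coalition on no feedback loop is worth at least as much as its pieces. If the last inequality is strict for coalitions that can affect an outsider, the conditions are also sufficient, even under rationalizability and with only pairwise interactions. The paper identifies the networks on which strictness can be dropped, and it characterizes the implementable characteristic functions exactly on every network. It then discusses unprofitable mergers, depth of reasoning, and what the implementable games reveal about the network.

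## 1. Introduction

A worth function summarizes a strategic situation by recording what each coalition earns when its members act together against the other coalitions. Chan (2024) asks which worth functions arise in this way, and shows that strictly superadditive partition functions are implementable under Nash equilibrium and rationalizability.[^1] In the implementing game, every payoff depends on every strategy.

In many applications we know that this dependence is impossible. A country cannot pollute its upstream neighbors, and a firm does not directly affect firms with which it shares no market. An analyst may know little about strategies and payoffs and still know who can affect whom. What does that knowledge alone imply about the cooperative game?

The question also bears on superadditivity itself. Chan motivates the assumption by imitation: a merged coalition can repeat whatever its parts did before. This argument holds the behavior of outsiders fixed, and it can fail when they react, as in Cournot mergers (Salant, Switzer and Reynolds, 1983). Whether a reaction can come back to harm the merging parties depends on the network.

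Earlier work combines networks and cooperation in other ways. Myerson (1977) restricts a given characteristic function to a communication graph by valuing each coalition at the sum of its connected parts. Navarro (2007) and Huettner (2026) study allocation rules for given network worths with externalities. Ambec and Sprumont (2002) and Ambec and Ehlers (2008) derive worth functions from specific models of a river. Kearns, Littman and Singh (2001) introduce non-cooperative games whose payoffs are local on a graph. To our knowledge, the cooperative games that such games can implement have not been determined.

This paper proves that the closure of the set of games implementable on a network is an explicit polyhedral cone (Theorems 1 and 2). The cone is defined by Myerson's additivity condition, a condition on the direction of externalities, and the imitation inequality for connected coalitions that lie on no feedback loop. The description is exact, without taking a closure, for characteristic functions on every network (Theorem 3). It is exact for all partition functions on precisely the networks identified in Theorem 4, which include all undirected networks. On the remaining networks, we do not classify the games that have both externalities and a tie in the imitation inequality of a coalition that can affect an outsider.

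Several ingredients are borrowed. Having players name their coalitions goes back to von Neumann and Morgenstern (1944), and the bonus proportional to $|S|^2$ is Chan's. Verifying a sequence of reports by iterated elimination is in the spirit of Abreu and Matsushima (1992). Xu, Ling and Fang (2023) use two-player gadgets to detect coalition membership, and the link between rounds and distance is familiar from distributed computing (Linial, 1992). The main new step is to use a feedback loop to stop a coalition from posing as several smaller ones: its name travels around the loop and returns to expose it.

[^1]: Chan's proof uses superadditivity for mergers of any number of coalitions, and we read the theorem in that sense. With externalities, this is stronger than the pairwise inequality (Hafalir, 2007).

## 2. Preliminaries

### 2.1 Networks and Composite Games

Let $\Gamma=(N,(X_i)_{i\in N},(u_i)_{i\in N})$ be a finite normal-form game with $n=|N|$. For a partition $\pi$ of $N$, the *composite game* $\Gamma_\pi$ has the coalitions $S\in\pi$ as players, with strategy sets $X_S=\times_{i\in S}X_i$ and payoffs $u_S=\sum_{i\in S}u_i$. Coalitions may randomize over $X_S$, so a Nash equilibrium always exists. We write $[N]$ for the partition into singletons, and $\pi^S$ for the partition consisting of $S$ and the singletons outside $S$.

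Let $R^0_S(\pi)=X_S$, and let $R^{t+1}_S(\pi)$ be the set of best replies of $S$ to probability distributions on $\times_{T\in\pi\setminus\{S\}}R^t_T(\pi)$. We say that the strategies in $R^t_S(\pi)$ *survive round* $t$. These sets are non-empty, decrease with $t$, and contain the support of every Nash equilibrium.

**Definition 1: Games on a Network**

A *network* $D$ is a directed graph on $N$ whose arcs $j\to i$ join distinct players. The game $\Gamma$ is *on* $D$ if each $u_i$ depends only on $x_i$ and on those $x_j$ with $j\to i$. It is *polymatrix* if, in addition, $u_i(x)=u_{ii}(x_i)+\sum_{j\to i}u_{ij}(x_i,x_j)$.

An undirected network is one in which every arc is accompanied by its reverse. The terms *adjacent*, *connected* and *component* ignore directions. A partition is *connected* if each of its coalitions induces a connected subgraph. We write $\pi/D$ for the partition obtained by replacing each coalition of $\pi$ with its components.

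A *split* of a connected coalition $S$ is a partition $\mathcal P$ of $S$ into at least two connected coalitions. If $S\in\pi$, we write $\pi_{\mathcal P}=(\pi\setminus\{S\})\cup\mathcal P$.

**Definition 2: Upstream Coalitions, Loops and Detours**

For distinct $S,T\in\pi$, write $T\to S$ if some arc runs from $T$ to $S$. The coalitions at most $t$ steps *upstream* of $S$ are given by

$$U_0(S,\pi)=\{S\},\qquad U_t(S,\pi)=\{S\}\cup\bigcup_{T\to S}U_{t-1}(T,\pi). \tag{1}$$

We write $U=U_n$. The coalition $S$ lies on a *loop of length at most* $r$ if $S\in U_{r-1}(T,\pi)$ for some $T\to S$. It lies on a *loop* if this holds with $r=n$.

A *detour* of $S$ is a sequence $k_0\to k_1\to\dots\to k_s\to k_{s+1}$ with $s\ge1$, where $k_1,\dots,k_s$ are distinct outsiders and $k_0,k_{s+1}\in S$ may coincide.

A coalition with a detour lies on a loop in every partition containing it. A coalition $S$ without a detour lies on no loop in $\pi^S$.

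**Lemma 1:** *Let $S\in\pi$ and suppose that $U_t(S,\pi)\subseteq\pi'$. Then $U_t(S,\pi')=U_t(S,\pi)$. Moreover, $R^{t+1}_S(\pi')=R^{t+1}_S(\pi)$ in every game on $D$.*

**Proof:** Both claims are immediate for $t=0$. For $t\ge1$, the coalitions $T\to S$ of $\pi$ belong to $\pi'$ and contain the tails of all arcs entering $S$. They are therefore also the coalitions $T\to S$ of $\pi'$. Each satisfies $U_{t-1}(T,\pi)\subseteq\pi'$, so by induction $U_{t-1}(T,\cdot)$ and $R^t_T$ agree in the two partitions. The first claim follows from (1). The second follows because $u_S$ depends only on the strategies of $S$ and of these coalitions. ∎

Call a family $\mathcal K\subseteq\pi$ *closed* if no arc enters its union. In a game on $D$, the coalitions of a closed family play a self-contained game $\Gamma_{\mathcal K}$, which does not depend on the rest of $\pi$.

**Lemma 2:** *If $\Gamma$ is on $D$ and $\mathcal K\subseteq\pi$ is closed, the equilibria of $\Gamma_{\mathcal K}$ are exactly the restrictions of the equilibria of $\Gamma_\pi$.*

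**Proof:** Restrictions of equilibria are clearly equilibria. Conversely, fix an equilibrium of $\Gamma_{\mathcal K}$ and let the other coalitions play an equilibrium of the finite game it induces among them. Their choices do not affect the payoffs of $\mathcal K$. ∎

### 2.2 Conditions on Cooperative Games

A cooperative game in partition function form assigns a real value $v(S,\pi)$ to every pair with $S\in\pi$. It is a *characteristic function*, written $v(S)$, if the value does not depend on $\pi$.

**Definition 3: Implementability on a Network**

The game $v$ is *implementable on* $D$ if there is a game $\Gamma$ on $D$ such that, for every $\pi$, every Nash equilibrium of $\Gamma_\pi$ gives each $S\in\pi$ the expected payoff $v(S,\pi)$. For $k\ge1$, it is implementable on $D$ *in $k$ rounds* if $\Gamma$ can be chosen so that every profile surviving round $k$ gives these payoffs.

An implementation in finitely many rounds is also an implementation under Nash equilibrium, trembling-hand perfect equilibrium and rationalizability.

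**Definition 4: The Network Conditions**

For $r\ge1$, consider the following conditions on $v$.

- **(A)** For all $\pi$ and $S\in\pi$, $\;v(S,\pi)=\sum_{C\in\pi/D,\ C\subseteq S}v(C,\pi/D)$.
- **(B$_r$)** If $\pi$ and $\pi'$ are connected partitions containing $S$, and $U_r(S,\pi)=U_r(S,\pi')$, then $v(S,\pi)=v(S,\pi')$.
- **(C$_r$)** If $\pi$ is connected and $S\in\pi$ lies on no loop of length at most $r$, then every split $\mathcal P$ of $S$ satisfies

$$v(S,\pi)\ \ge\ \sum_{T\in\mathcal P}v(T,\pi_{\mathcal P}). \tag{2}$$

Condition **(C$_r^+$)** is (C$_r$) with strict inequality whenever an arc leaves $S$. We omit the subscripts when $r=n$, and we let $V(D)$ be the polyhedral cone of games satisfying (A), (B) and (C).

Two kinds of test game will be useful. We specify them on connected partitions and extend them by (A). The first is $w(S,\pi)=|S|^2$. It satisfies every (B$_r$), and it satisfies (2) strictly for every split.

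The second is defined for a connected partition $\pi$ and a coalition $S\in\pi$ that is a singleton or lies on a loop. Let $d^{S,\pi}(S,\pi')=-1$ when $U(S,\pi')=U(S,\pi)$, and let all other values be zero. In each such $\pi'$, the coalition $S$ is again a singleton or lies on a loop. The value $-1$ therefore never appears on the left of an inequality required by (C), and so $d^{S,\pi}\in V(D)$.

## 3. Examples on Networks with $|N|=3$

**Example 1 (An Unprofitable Merger on an Acyclic Network):**

Take the arcs $1\to2$, $1\to3$ and $2\to3$. Players 1 and 2 choose $x_1,x_2\in\{0,1\}$, player 3 has a single strategy, and

$$u_1=-x_1,\qquad u_2=-2|x_2-x_1|,\qquad u_3=2x_1-2x_2.$$

If players 1 and 3 merge, $x_1=1$ becomes strictly dominant. Player 2 responds with $x_2=1$, and the merged pair earns $-1$. In every other composite game, the unique equilibrium is $x_1=x_2=0$. The game thus implements the characteristic function with $v(\{1,3\})=-1$ and all other values zero. The network has no directed cycle, but the merger creates the loop $\{1,3\}\to\{2\}\to\{1,3\}$.

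**Example 2 (The Conditions for Three Players):**

Normalize the values in $[N]$ to zero. Let $p_{ij}$ be the value of the pair $\{i,j\}$, let $q_k$ be the value of player $k$ when the other two merge, and let $g$ be the value of $N$. Each network in Table 1 requires

$$g\ge\max(0,\ p_{12}+q_3,\ p_{13}+q_2,\ p_{23}+q_1).$$

| Network | Further restrictions in $V(D)$ | Positive under (C$^+$) |
|---|---|---|
| $1\to2\leftarrow3$ | $p_{13}=q_1=q_2=q_3=0$ and $p_{12},p_{23}\ge0$ | none |
| $1\to2\to3$ | $p_{13}=q_1=q_2=0$ and $p_{12},p_{23}\ge0$ | $p_{12}$ |
| $1\leftarrow2\to3$ | $p_{13}=q_2=0$ and $p_{12},p_{23}\ge0$ | $p_{12},p_{23}$ |
| $1\leftrightarrow2\leftrightarrow3$ | $p_{13}=q_2=0$ | none |
| $1\to2\to3$, $1\to3$ | $q_1=0$ and $p_{12},p_{23}\ge0$ | $p_{12}$ |
| $1\to2\to3\to1$ | none | none |

*Table 1: The Network Conditions when $|N|=3$*

## 4. Theorems on the Existence of Implementations on a Network

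**Theorem 1:** *If $v$ is implementable on $D$, it satisfies (A), (B) and (C). If it is implementable on $D$ in $k$ rounds, it satisfies (A), (B$_k$) and (C$_k$).*

**Proof:** For (A), take an equilibrium of $\Gamma_{\pi/D}$. No arc joins two components of a coalition $S\in\pi$, so each component's payoff depends only on its own strategy and on players outside $S$. The product of the components' strategies is therefore a best reply for $S$. The profile is thus an equilibrium of $\Gamma_\pi$, and (A) follows.

For (B), the family $U(S,\pi)=U(S,\pi')$ is closed. By Lemma 2, an equilibrium of its game extends to both composite games, and $S$ earns the same in the two extensions.

For (C), let $\mathcal K=U(S,\pi)\setminus\{S\}$, which may be empty. An arc entering its union could only come from $S$, and it would put $S$ on a loop. Hence $\mathcal K$ is closed. Extend one equilibrium of $\Gamma_{\mathcal K}$ to both $\Gamma_\pi$ and $\Gamma_{\pi_{\mathcal P}}$. The payoff $u_S$ depends only on the strategies of $S$ and $\mathcal K$. In the first extension, $S$ could therefore earn the right side of (2) by copying what its parts play in the second.

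Now suppose the implementation takes $k$ rounds, so that (A) holds as above. If $U_k(S,\pi)=U_k(S,\pi')$, Lemma 1 shows that $R^k_T$ agrees in the two partitions for $T=S$ and for all $T\to S$. This gives (B$_k$).

If $S$ lies on no loop of length at most $k$, then $U_{k-1}(T,\pi)\subseteq\pi_{\mathcal P}$ for every $T\to S$. Hence $R^k_T(\pi)=R^k_T(\pi_{\mathcal P})$ for these $T$. Take a profile $x$ surviving round $k$ in $\Gamma_{\pi_{\mathcal P}}$. A best reply of $S$ to $(x_T)_{T\to S}$ belongs to $R^{k+1}_S(\pi)\subseteq R^k_S(\pi)$, so it earns $v(S,\pi)$. It also earns at least $u_S(x)$, which is the right side of (2). ∎

**Theorem 2:** *Let $r\ge1$. If $v$ satisfies (A), (B$_r$) and (C$_r^+$), then a polymatrix game on $D$ implements $v$ in $r+2$ rounds.*

We first construct the game. Let $\mathcal C$ be the set of non-empty connected coalitions. A *report* $e$ for $S\in\mathcal C$ assigns a family $e(a,t)\subseteq\mathcal C$ to each arc $a$ entering $S$ and each $t\in\{0,\dots,r-1\}$. If no arc enters $S$, its only report is the empty one. The pair $(S,e)$ emits the *messages*

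$$m^0(S,e)=\{S\},\qquad m^t(S,e)=\{S\}\cup\bigcup_a e(a,t-1)\quad(1\le t\le r). \tag{3}$$

Thus a coalition announces its own name and passes on the names it claims to have heard.

For a connected partition $\pi$ containing $S$, the *true report* is $e_{S,\pi}(a,t)=U_t(T,\pi)$, where $T\in\pi$ contains the tail of $a$. Comparing (1) and (3) gives

$$m^t(S,e_{S,\pi})=U_t(S,\pi). \tag{4}$$

Call $(S,e)$ *genuine* if $e=e_{S,\pi}$ for some such $\pi$. Call it *exposed* if some $e(a,t)$ contains a strict superset of $S$. No pair is both. Fix $\beta>\max|v|$, let $L=\beta(n^2+1)$, and define

$$\varphi(S,e)=\begin{cases}v(S,\pi)&\text{if }e=e_{S,\pi}\text{ for some connected }\pi\ni S,\\ \beta|S|^2-L&\text{if }(S,e)\text{ is exposed},\\ \beta|S|^2&\text{otherwise.}\end{cases}$$

The first case is well-defined by (4) and (B$_r$). In all cases, $|\varphi|\le L$ and

$$\varphi(S,e)\le\beta|S|^2-L\cdot\mathbf 1\big((S,e)\text{ is exposed}\big). \tag{5}$$

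A strategy of player $i$ is a pair $x_i=(S_i,e_i)$, where $i\in S_i\in\mathcal C$ and $e_i$ is a report for $S_i$. We say that $i$ *names* the members of $S_i$. Set $F=3nL$, $G=(n^2r+1)F$ and $M=(n^2+1)G$. Payoffs have four parts.

1. *Base payoff.* Player $i$ receives $\varphi(x_i)/|S_i|$.
2. *Error fines.* Player $i$ pays $F$ for each arc $a=(j\to i)$ with $j\notin S_i$ and each $t<r$ such that $e_i(a,t)\ne m^t(x_j)$.
3. *Mismatch fines.* Player $i$ pays $G$ for each arc $j\to i$ such that $x_i\ne x_j$ and at least one of the two names the other.
4. *Transfers.* On each arc $j\to i$, player $j$ pays $M$ to $i$ if $j$ names $i$.

This is a polymatrix game on $D$. For any coalition, each of $F$, $G$ and $M$ exceeds the total range of the payoff parts listed before it.

Next we describe how a coalition can pose as several. Let $e$ be a report for $S$, and let $\mathcal P$ be either $\{S\}$ or a split of $S$. Define a report $e^T$ for each $T\in\mathcal P$ by

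$$e^T(a,t)=\begin{cases}e(a,t)&\text{if the tail of }a\text{ is outside }S,\\ m^t(T',e^{T'})&\text{if the tail of }a\text{ is in }T'\in\mathcal P.\end{cases} \tag{6}$$

Since $m^t$ uses only entries with index $t-1$, this recursion has a unique solution. Let $[\mathcal P,e]$ be the joint strategy in which the members of each $T$ play $(T,e^T)$. It incurs no fine on arcs inside $S$, and its total base payoff is $\Phi(\mathcal P,e)=\sum_{T\in\mathcal P}\varphi(T,e^T)$.

**Lemma 3:** *Under the hypotheses of Theorem 2, every split $\mathcal P$ of $S\in\mathcal C$ and every report $e$ for $S$ satisfy $\Phi(\mathcal P,e)\le\varphi(S,e)$. The inequality is strict if an arc leaves $S$.*

**Proof:** If some $e(a,t)$ contains $S$ or a superset of $S$, then the part of $\mathcal P$ that $a$ enters is exposed. We distinguish three cases.

If $(S,e)$ is not genuine, this observation and (5) give

$$\Phi(\mathcal P,e)\le\beta\sum_{T\in\mathcal P}|T|^2-L\cdot\mathbf 1\big((S,e)\text{ is exposed}\big)<\varphi(S,e).$$

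If $e=e_{S,\pi}$ and $S$ lies on a loop of length at most $r$ in $\pi$, then $S\in e(a,r-1)$ for some $a$. Some part is exposed, so $\Phi(\mathcal P,e)\le\beta n^2-L=-\beta<v(S,\pi)$.

Finally, suppose that $e=e_{S,\pi}$ and $S$ lies on no such loop. For $T\to S$ and $t<r$, the family $U_t(T,\pi)$ omits $S$, so it equals $U_t(T,\pi_{\mathcal P})$ by Lemma 1. Together with (4), this shows that the true reports for $\pi_{\mathcal P}$ solve (6). Hence $\Phi(\mathcal P,e)=\sum_{T\in\mathcal P}v(T,\pi_{\mathcal P})$, and the claim is (C$_r^+$). ∎

**Proof of Theorem 2:** Fix any partition $\pi$ and let $\rho=\pi/D$. As in the proof of Theorem 1, a coalition of $\pi$ best replies exactly when each of its components does. We may therefore examine one $S\in\rho$ at a time. The tails of the arcs entering $S$ belong to other coalitions of $\pi$.

*Round 1: no transfer leaves $S$.* Transfers inside $S$ cancel, and those received from outside do not depend on $x_S$. An outgoing transfer costs $M$, which exceeds the range of all other terms. It can be avoided by having every member name only herself.

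*Round 2: the members agree on a partition of $S$.* After round 1, on every arc $j\to i$ entering $S$, player $j$ does not name $i$. Such an arc therefore incurs a mismatch fine exactly when $i$ names $j$. All mismatch fines of $S$ are thus determined by $x_S$. They can all be avoided by naming singletons, so a best reply incurs none.

It follows that if $k\in S$ names an adjacent player $l$, then $l\in S$ and $x_l=x_k$. Each named set is connected, so repeating this step shows that it lies in $S$ and that all its members play the same strategy. The named sets therefore form a partition $\mathcal P$ of $S$ into connected coalitions.

Every arc entering $S$ enters exactly one part, so the parts' entries on these arcs form a report $e$ for $S$. The strategy $[\{S\},e]$ incurs the same error fines as $x_S$ on entering arcs, and no other fines. Since $F$ exceeds the range of base payoffs, $x_S$ incurs no error fine inside $S$. Its reports thus solve (6), and Lemma 3 yields

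$$x_S=[\mathcal P,e],\qquad \Phi(\mathcal P,e)=\varphi(S,e),\qquad \mathcal P=\{S\}\text{ if an arc leaves }S. \tag{7}$$

*Round $t+3$, for $0\le t<r$: the entries with index $t$ are true for $\rho$.* Suppose that all entries with smaller index are true after round $t+2$, which is vacuous for $t=0$. Let $a=(j\to i)$ enter $S$, with $j\in S'\in\rho$. An arc leaves $S'$, so $S_j=S'$ by (7). By (1) and (3), $m^t(x_j)=U_t(S',\rho)$ with certainty. If $e(a,t)$ differs from this family, let $\hat e$ be the report with that entry corrected. Switching to $[\{S\},\hat e]$ saves $F$, changes no other fine, and loses less than $F$ in base payoff. The entry is therefore true in every best reply.

After round $r+2$, every $S\in\rho$ satisfies (7) with $e=e_{S,\rho}$. No fine is paid, and no transfer crosses between components. Hence $u_S=\varphi(S,e_{S,\rho})=v(S,\rho)$. Summing over components and applying (A) completes the proof. ∎

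**Corollary 1:** *For every network $D$, the closure of the set of games implementable on $D$ is $V(D)$. The same holds for polymatrix implementations in $n+2$ rounds.*

**Proof:** Both sets lie in the closed cone $V(D)$ by Theorem 1. If $v\in V(D)$, Theorem 2 applies to $v+\varepsilon w$ for every $\varepsilon>0$. ∎

**Corollary 2:** *If $D$ is strongly connected, then $v$ is implementable on $D$ if and only if it satisfies (A) and $v(N,\{N\})\ge\sum_{S\in\pi}v(S,\pi)$ for all $\pi$.*

**Proof:** Here $U(S,\pi)=\pi$, so (B) is vacuous. Every coalition other than $N$ lies on a loop, and no arc leaves $N$. Apply Theorems 1 and 2. ∎

For characteristic functions, strictness can be removed on every network. This requires a different construction, which generalizes Example 1.

**Theorem 3:** *A characteristic function $v$ is implementable on $D$ if and only if it satisfies (A) and $v(S)\ge\sum_{T\in\mathcal P}v(T)$ for every connected $S$ without a detour and every split $\mathcal P$ of $S$. In that case, a polymatrix game on $D$ implements it in $n+1$ rounds.*

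**Proof:** See Appendix A.

Call a network an *oriented tree* if it is obtained from a tree by giving each edge one direction. On an oriented tree no connected coalition has a detour, so the implementable characteristic functions are exactly the superadditive games that equal their Myerson restriction. On a river, where $j\to i$ whenever $j<i$, the only requirement is that each interval of players be worth at least as much as any partition of it.

With externalities, ties can matter. A coalition on no loop that gains nothing from merging may continue to behave as before, and then its merger cannot affect anyone else. The next theorem determines when this obstruction is present.

**Theorem 4:** *Every game in $V(D)$ is implementable on $D$ if and only if every connected coalition with at least two members and an outgoing arc has a detour.*

**Proof:** If the network has this property, then (C) and (C$^+$) coincide, and Theorem 2 applies.

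Otherwise, let $S$ be connected, with $|S|\ge2$, no detour, and an arc to some $k\notin S$. Let $\pi=\pi^S$ and $v=d^{\{k\},\pi}\in V(D)$. Since $S\in U(\{k\},\pi)$, we have $v(\{k\},\pi)=-1$ and $v(\{k\},[N])=0$.

Suppose that $\Gamma$ implements $v$ on $D$, and let $\sigma$ be an equilibrium of $\Gamma_{[N]}$. The family $\mathcal K=U(S,\pi)\setminus\{S\}$ is closed and consists of singletons. By Lemma 2, the restriction of $\sigma$ to $\mathcal K$ extends to an equilibrium of $\Gamma_\pi$. The most that $S$ can earn against this restriction is therefore $v(S,\pi)=0$. It already earns $0$ at $\sigma$, so $\sigma$ is also an equilibrium of $\Gamma_\pi$. Player $k$ must then earn both $0$ and $-1$ at $\sigma$, a contradiction. ∎

## 5. Discussion of the Role of the Network

### 5.1 Unprofitable Mergers

We can now say on which networks the imitation argument is always valid for connected mergers.

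**Proposition 1:** *The following are equivalent.*

1. *Every $v$ implementable on $D$ satisfies $v(S\cup T,\pi')\ge v(S,\pi)+v(T,\pi)$ whenever $S\cup T$ is connected and $\pi'$ results from merging distinct $S,T\in\pi$.*
2. *Every component of $D$ is an oriented tree or has two players.*

**Proof:** Contracting connected coalitions in an oriented tree gives an oriented tree. Under statement 2, no coalition with at least two members therefore lies on a loop in a connected partition. Statement 1 follows from (A) and (C), applied to the split of $S\cup T$ into the components of $S$ and of $T$.

Suppose that statement 2 fails. If the underlying undirected graph has a cycle of length at least three, two of its edges carry arcs pointing the same way around it. Deleting these edges cuts the cycle into connected coalitions $S$ and $T$ with $S\to T\to S$, and we may assume $|S|\ge2$. If there is no such cycle, there is a pair $i\leftrightarrow j$ such that $i$ has another neighbor $k$. In that case take $S=\{i,k\}$ and $T=\{j\}$.

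Complete $\{S,T\}$ to a partition $\pi$ with singletons. By Theorem 2, $d^{S,\pi}+\varepsilon w$ is implementable. For small $\varepsilon>0$, the value of $S$ in $\pi$ is negative, while the parts of any division of $S$ have positive values. ∎

### 5.2 Depth of Reasoning

No loop has length one, so (C$_1$) demands every inequality (2). This explains why an implementation in strictly dominant strategies, such as Chan's, needs superadditivity. More generally, Theorem 1 shows that an unprofitable connected merger needs at least as many rounds as the length of its shortest loop. The bound can be nearly attained.

**Proposition 2:** *On the directed cycle $1\to2\to\dots\to n\to1$ with $n\ge3$, let $v(\{1,2\})=-1$, let every other connected coalition have value zero, and extend $v$ by (A). This game is implementable in $n+1$ rounds, but not in fewer than $n-1$.*

**Proof:** The coalition $\{1,2\}$ has a detour, so Theorem 3 applies. In $\pi^{\{1,2\}}$ it lies on no loop of length at most $n-2$, so (C$_k$) fails for $k\le n-2$. ∎

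### 5.3 What the Implementable Games Reveal

Say that $j$ *reaches* $i$ if there is a directed path, possibly trivial, from $j$ to $i$.

**Proposition 3:** *Let $D$ and $D'$ be connected networks on $n\ge3$ players. Then $V(D)=V(D')$ if and only if they have the same adjacent pairs and the same reachability relation.*

**Proof:** We have $T\in U(S,\pi)$ exactly when there is a chain of coalitions from $T$ to $S$, each containing a player who reaches a player of the next. A coalition lies on a loop exactly when some other coalition is both upstream and downstream of it. Adjacency and reachability therefore determine (A), (B) and (C).

Conversely, suppose the cones are equal. The game $w$ of each network then satisfies (A) for the other, so the adjacent pairs agree. For every connected $B$ with $|B|\ge2$, two further facts hold, also with $D$ and $D'$ exchanged.

- If a member of $B$ reaches $i\notin B$ in $D$, then some member does so in $D'$. Otherwise the game $d^{\{i\},\pi^B}$ of $D$ would violate (B) for $D'$.
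- If $B$ has a detour in $D$, then it has one in $D'$. Otherwise the game $d^{B,\pi^B}$ of $D$ would violate (C) for $D'$.

Suppose that $j\to i$ in $D$, but $j$ lies outside the connected set $K$ of players who reach $i$ in $D'$. By the first fact, applied to pairs containing $j$, every neighbor of $j$ is in $K$. Hence $j$ has no outgoing arc in $D'$, and $i\to j$ in $D'$. The coalition $B=N\setminus\{j\}$ is then connected and has no detour in $D'$.

By the first fact with the networks exchanged, $D$ has an arc from $B$ to $j$. Together with $j\to i$, this is a detour of $B$ in $D$, contradicting the second fact. Each arc of either network thus corresponds to a directed path in the other. ∎

## 6. Conclusion

Up to ties, knowing who can affect whom restricts a worth function in exactly three ways. It determines which coalitions decompose, where externalities can come from, and which mergers must pay. Myerson's additivity condition thereby follows from equilibrium play, without any restriction on communication. Requiring pairwise interactions, or replacing Nash equilibrium by rationalizability, leaves the closure of the implementable set unchanged. It remains open to classify the tied games with externalities on networks that fail the condition of Theorem 4.

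### Appendix A: Proof of Theorem 3

Necessity follows from Theorem 1, using $\pi^S$ in condition (C).

For sufficiency, let $\mathcal D$ be the set of connected coalitions with a detour. For each $B\in\mathcal D$, fix one detour $k_0\to\dots\to k_{s+1}$, where $s$ and the players $k_l$ depend on $B$.

Each player $i$ names a connected coalition $S_i\ni i$. In addition, for each $B\in\mathcal D$ and $1\le l\le s$, player $k_l$ chooses a bit $z^B_l\in\{0,1\}$. We set $z_0^B=\mathbf 1(S_{k_0}=B)$. Fix $\beta>n\max|v|$, and give player $i$ the base payoff

$$\frac{v(S_i)}{|S_i|}+\sum_{B\in\mathcal D:\ k_{s+1}=i}\beta|B|^2\big(\mathbf 1(S_i=B)-z^B_s\big). \tag{8}$$

For $1\le l\le s$, player $k_l$ pays an error fine $F$ if $z^B_l\ne z^B_{l-1}$. Transfers of size $M$ and mismatch fines of size $G$ are as in Theorem 2, with $S_i\ne S_j$ in place of $x_i\ne x_j$. Choose $F$, $G$ and $M$ in turn, each exceeding the total range of the preceding payoff parts for every coalition. This is a polymatrix game on $D$.

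Fix $\pi$, let $\rho=\pi/D$, and consider $S\in\rho$. The arguments about transfers and mismatch fines in Theorem 2 apply unchanged. After round 2, the sets named by members of $S$ therefore form a partition $\mathcal P$ of $S$ into connected coalitions, and each member names her own part.

Call a bit chosen in $S$ an *entry bit* if the preceding player on the detour is outside $S$, and *internal* otherwise. Given the names and the entry bits, exactly one choice of internal bits avoids all error fines inside $S$. A best reply makes this choice.

Now hold the entry bits fixed and vary $\mathcal P$, resetting the internal bits accordingly. The fines do not change. Consider a term of (8) with $k_{s+1}\in S$. If the fixed detour of $B$ lies inside $S$, then $z_s^B=\mathbf 1(B\in\mathcal P)$ and the term vanishes. Otherwise $z^B_s$ is an outsider's bit or equals an entry bit, so it does not depend on $\mathcal P$. A best reply therefore maximizes

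$$\sum_{T\in\mathcal P}\Big(v(T)+\beta|T|^2\cdot\mathbf 1(T\in\mathcal D\text{ and its fixed detour leaves }S)\Big). \tag{9}$$

If $S\notin\mathcal D$, no detour of a subset can leave $S$, since a segment of it would be a detour of $S$. Then (9) equals $\sum_{T\in\mathcal P}v(T)$, whose maximum is $v(S)$ by hypothesis. If $S\in\mathcal D$, then $\mathcal P=\{S\}$ yields $v(S)+\beta|S|^2$. Any split yields at most $n\max|v|+\beta(|S|^2-2)$, which is smaller. Thus, after round 2,

$$\sum_{T\in\mathcal P}v(T)=v(S),\qquad\text{and}\qquad\mathcal P=\{S\}\text{ if }S\in\mathcal D. \tag{10}$$

It remains to show that the error fines and the terms of the sum in (8) vanish. We have already seen this for each $B$ whose fixed detour lies inside one coalition of $\rho$. Take any other $B\in\mathcal D$, and let $S\in\rho$ contain $k_0$. If $k_0$ names the set $B$, then $B\subseteq S$ and the detour leaves $S$. Hence $S\in\mathcal D$, and $B=S$ by (10). Conversely, (10) shows that $B$ is named whenever $B\in\rho$. After round 2 we therefore have

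$$z_0^B=\mathbf 1(S_{k_{s+1}}=B)=\mathbf 1(B\in\rho).$$

By induction on $l$, we have $z^B_l=\mathbf 1(B\in\rho)$ after round $l+2$. Indeed, an internal bit equals its predecessor. A wrong entry bit can be corrected, with the internal bits reset, which saves $F$ with certainty and loses less than $F$ in base payoff.

Since $s\le n-1$, all fines and all terms of the sum in (8) vanish after round $n+1$. By (10), each $S\in\rho$ earns $v(S)$. Condition (A) then gives the required payoffs in $\Gamma_\pi$. ∎
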